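# How Many Confounders Can a Low-Rank Imaging Effect Tolerate? Minimax Rates and a Conditional Computational Barrier in Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imaging genetic studies regress a clinical score on a $p\times q$ image while adjusting for $s\gg n$ covariates. We ask how much confounding the estimation of a rank-$r$ image coefficient can withstand. We work in the Gaussian version of the model of Yu, Wang, Kong and Zhu, with unknown well-conditioned covariance and bounded outcome variance. A specified one of the outcome and exposure models has at most $k$ active covariates, and the other may be dense. Let $\kappa=k\log s/n$, and let $\kappa+r(p+q)/n$ be below a small constant. If $s\ge k^{2+\delta}$, the minimax rate in squared Frobenius loss is $r(p+q)/n+\kappa^2$. We construct polynomial-time estimators with rate $r(p+q)/n+\min\{\kappa,\sqrt{pq}\,\kappa^2\}$. Under the hypergraphic planted clique conjecture, when all dimensions are powers of $n$ and $s\ge k^{2+\delta}$, no polynomial-time estimator improves this by a power of $n$. Up to subpolynomial factors, a square rank-one effect then keeps its unconfounded rate with $\sqrt{np}$ confounders in principle, but with only $\max\{p,\sqrt n\}$ in polynomial time.

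## 1 Introduction

Hippocampal shape and cognitive decline are both influenced by genotype, so their association has to be studied conditionally on genetic covariates. Yu et al. (2022) did this with a $100\times150$ image, about six million markers and 566 subjects. They screen the markers against both the outcome and the image, and then fit a Lasso and nuclear norm regression. Their theory assumes that every relevant marker has a detectable marginal signal.

Without that assumption, many confounders can each be too weak to detect and still have a large joint effect. With no confounding, a rank-$r$ coefficient is estimable at rate $d/n$, where $d=r(p+q)$ (Candès and Plan, 2011). Our question is how many confounders can be present before this rate is lost.

For a scalar exposure the answer is known. With $k$ active covariates and $\kappa=k\log s/n$, debiasing and double selection give squared error $1/n+\kappa^2$ in polynomial time (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Belloni et al., 2014). This is optimal (Ren et al., 2015; Cai and Guo, 2017). Bradic et al. (2022) obtain the same rate when only the exposure model is sparse.

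For an image, standard theory for penalized regression gives $d/n+\kappa$ (Negahban et al., 2012). Debiasing pixel by pixel leaves a squared remainder bounded by $pq\,\kappa^2$. The group method of Mitra and Zhang (2016) improves on this under group sparsity. For ungrouped covariates its bound is still linear in $pq$, up to a logarithm.

We settle the question, conditionally in its computational part, for Gaussian data with well-conditioned covariance, bounded outcome variance and small $\kappa+d/n$. Either the outcome model or the exposure model is assumed $k$-sparse, and we know which. Two rates appear:
$$
\psi^*=\frac dn+\kappa^2,\qquad \psi^{\rm pol}=\frac dn+\min\{\kappa,\sqrt{pq}\,\kappa^2\}.
$$
The first is minimax when $s\ge k^{2+\delta}$. The second is attained in polynomial time. If also the dimensions are powers of $n$, the hypergraphic planted clique conjecture implies that its exponent is optimal among polynomial-time estimators.

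Two examples with $r=1$ and $s=n^3$ show the size of these effects, ignoring logarithms. If $p=q=n^{1/4}$ and $k=n^{1/2}$, the earlier bounds give $n^{-1/2}$ and our polynomial-time estimators give $n^{-3/4}$. If $p=q=n^{1/3}$ and $k=n^{2/3}$, the minimax rate is $n^{-2/3}$, while the conjecture limits polynomial time to $n^{-1/3}$.

The closest computational result that we know is due to Xie and Huang (2026). They give low-degree and sparse canonical correlation evidence for a barrier in adaptive testing of one linear functional with general loadings. Our barrier concerns estimation of a prespecified block of coefficients. Each entry of the block can be estimated at the optimal scalar rate in polynomial time, and the difficulty arises only when the entries are estimated together.

Section 2 formulates the problem, Section 3 builds the estimators, and Section 4 discusses limitations. The supplementary material, Sections 5–8, contains the theorems, assumptions and proofs.

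## 2 Problem description

We observe $n$ independent copies of $(X,Z,Y)\in\mathbb R^s\times\mathbb R^{p\times q}\times\mathbb R$, where
$$
Y=\sum_{l=1}^sX_l\beta_l+\langle Z,B\rangle+\epsilon,\qquad Z=\sum_{l=1}^sX_lC_l+E. \tag{1}
$$
These are the outcome and exposure models. The variables $X,E,\epsilon$ are independent centered Gaussians, and $\operatorname{rank}B\le r$. Throughout, $1\le r\le p\le q$, $1\le k\le s$ and $s\ge3$.

Put $\mathcal M_1=\{l:\beta_l\ne0\}$ and $\mathcal M_2=\{l:C_l\neq0\}$. Covariates in both sets are confounders. Those only in $\mathcal M_1$ are precision variables, and those only in $\mathcal M_2$ are instruments.

For $j=1,2$, let $\Theta_j$ be the class of laws that satisfy Assumption (A1) of Section 6, with its constant $M$, and have $|\mathcal M_j|\le k$. Thus $\Theta_1$ allows any number of instruments, and $\Theta_2$ allows any number of precision variables. Neither imposes a minimum signal strength.

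An estimator *attains* $\psi$ on a class if $P(\|\widehat B-B\|_F^2>\psi)\le1/4$ for every law in the class. Estimators may depend on $k,r,M$.

## 3 Methodology

### 3.1 Basic set-up

Write $m=pq$ and $L=\log s$, and identify $p\times q$ matrices with vectors in $\mathbb R^m$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. In stacked form, (1) reads
$$
Y=\mathbf X\beta+\mathbf ZB+\epsilon,\qquad \mathbf Z=\mathbf X\Gamma+\mathbf E,\qquad(\Gamma A)_l=\langle C_l,A\rangle .
$$
Let $x_l$ be the columns of $\mathbf X$, let $P_S$ project onto the span of $\{x_l:l\in S\}$, and let $Q_S=I-P_S$. Let $\Sigma$ and $\widehat\Sigma$ be the population and sample second-moment matrices of $(X,Z)$.

Let $\mathcal A_j$ be the set of $p\times q$ matrices of rank at most $j$ and Frobenius norm at most one. Put $\|N\|_{(j)}=\sup_{A\in\mathcal A_j}\langle A,N\rangle\le\sqrt j\|N\|_{op}$. Define
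$$
K=\lceil400M^6\rceil k,\qquad H=KL+d,\qquad\eta=\sqrt{H/n},\qquad R=\lceil H/(p+q)\rceil,
$$
so that $\eta^2\asymp\kappa+d/n$. For $y=(h,A)\in\mathbb R^s\times\mathbb R^{p\times q}$, let
$$
|y|_H=\|y\|+H^{-1/2}\big(\sqrt L\|h\|_1+\sqrt{p+q}\,\|A\|_*\big).
$$
Unless stated otherwise, $c$, $C$ and implied constants depend only on $M$. The tuning constants below are chosen in the following order: $c_1$ small, $a_0$ large, $a$ large. The constant $c_0$ in (A2) is chosen last.

### 3.2 Penalizing every covariate

For a response $Y'$ and a set $S$ of *protected* covariates, consider minimizing
$$
\frac1{2n}\|Y'-\mathbf X\beta-\mathbf ZB\|^2+\lambda_1\sum_{l\notin S}|\beta_l|+\lambda_2\|B\|_* . \tag{2}
$$
Our estimators use $\lambda_1=a\sqrt{L/n}$ and $\lambda_2=4Ma\sqrt{(p+q)/n}$.

The second step of Yu et al. (2022) is (2) with $Y'=Y$ and $S=\emptyset$, restricted to the screened covariates. It shrinks each confounder's coefficient by about $\lambda_1$. If the confounders act on the image in a common direction, these errors accumulate in $\widehat B$, even after perfect screening (Proposition 1).

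### 3.3 Estimation with a sparse outcome model

Let the pilot $(\widetilde\beta,\widetilde B)$ minimize (2) with $Y'=Y$ and $S=\emptyset$. Given $W\in\mathbb R^{n\times m}$ computed from $(\mathbf X,\mathbf Z)$ alone, let $\widehat B$ be a best rank-$r$ approximation to
$$
\widetilde B+n^{-1}W^{\top}(Y-\mathbf X\widetilde\beta-\mathbf Z\widetilde B). \tag{3}
$$
This is the familiar debiasing step. The gain comes from the choice of $W$.

*Exhaustive choice.* Put $\mathcal R_W(h,A)=n^{-1}W^\top(\mathbf Xh+\mathbf ZA)-A$. With $g\sim N(0,I_n)$, choose $W$ to minimize, within $1/n$,
$$
J(W)=n^{-1}\mathbb E_g\|W^\top g\|_{(2r)}+\eta\sup_{|y|_H\le1}\|\mathcal R_W(y)\|_{(2r)} .
$$

*Polynomial-time choice.* If $kL\le d$ or $\sqrt m\,\kappa>c_1$, output the pilot. Otherwise find $W$ and a symmetric $s\times s$ matrix $\Lambda$ satisfying
$$
\begin{gathered}
W^\top\mathbf Z=nI_m,\qquad\|W\|_{op}\le a\sqrt n,\\
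\mathbf X^\top WW^\top\mathbf X\preceq am\,\mathbf X^\top\mathbf X+n\Lambda,\qquad\max_{l,l'}|\Lambda_{ll'}|\le a\sqrt m\,L .
\end{gathered}\tag{4}
$$
Output zero if there is no solution. By a Schur complement, (4) is a semidefinite program. Its second line adapts the dual certificate for sparse principal components (d'Aspremont et al., 2007; Berthet and Rigollet, 2013). Each imbalance vector $W^\top x_l/\sqrt n$ may have squared length of order $m$, but the excess alignment between two of them is limited to order $\sqrt m\,L$.

### 3.4 Estimation with a sparse exposure model

Split the sample in two, and let $n$ now denote the size of each half. This changes only constants. The first half supplies the vector $\widehat\xi$ of sample means of $X_lY$. All other quantities use the second half. Compute
$$
v=\arg\min\big\{\|v\|:\ \|n^{-1}\mathbf X^\top v-\widehat\xi\|_\infty\le a_0\sqrt{L/n}\big\}, \tag{5}
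$$
with $v=0$ if the constraint is infeasible. Related balancing programs appear in Athey et al. (2018) and Bradic et al. (2022). Subtracting $v$ from $Y$ effectively replaces the dense vector $\beta$ by the sparse vector $-\Gamma B$.

Now minimize (2) with $Y'=Y-v$ and with $S$ selected from the exposure model. Leaving exposure predictors unpenalized follows the idea of double selection (Belloni et al., 2014). We consider three screens.

*Exhaustive screening.* Minimize over $|S|\le k$ the quantity
$$
\max_{|U|\le k}\ \sup_{A\in\mathcal A_R}\|(P_{S\cup U}-P_S)\mathbf ZA\|. \tag{6}
$$

*Swap screening.* If $s\le K$, protect every covariate. Otherwise start from any set of size $K$. Exchange one member for one nonmember as long as some exchange increases $\|P_S\mathbf Z\|^2$ by more than 1, making at most $100Mnm$ exchanges. Replacement steps of this kind are used for sparse optimization by Shalev-Shwartz et al. (2010).

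*Operator norm screening.* Take the $k$ covariates with the largest $\|n^{-1}\mathbf Z^\top x_l\|_{op}$. This is the exposure screen of Kong et al. (2020) and Yu et al. (2022).

## 4 Discussion

The gap between the two rates comes from confounders that move the image in one unknown direction. Given that direction, each could be examined through a scalar projection of the image. Exhaustive search can try all low-rank directions. Our efficient procedures use quadratic statistics, whose fluctuations are of order $\sqrt{pq}$. Theorem 3 shows that, under the conjecture, this cost cannot be reduced by a power of $n$.

The results have several limitations. They assume Gaussian data and a bounded condition number, which is restrictive for smooth images. The estimators need $k,r,M$ and the identity of the sparse model. Program (4) is polynomial but impractical for millions of markers, whereas the screen in Proposition 2 is cheap. We have not optimized constants or run simulations. The sample of Yu et al. (2022) is too small for (A2), so we draw no conclusion about their empirical findings.

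# Supplementary Material

## 5 Theoretical properties

### 5.1 Statistical and computational rates

**Theorem 1.** *Assume (A2). For each $j\in\{1,2\}$, some estimator attains $C\psi^*$ on $\Theta_j$. If also $s\ge k^{2+\delta}$ for some $\delta>0$, no estimator attains $c\psi^*$ on $\Theta_1\cap\Theta_2$, where $c=c(\delta)>0$.*

**Theorem 2.** *Assume (A2). The polynomial-time estimator of Section 3.3 attains $C\psi^{\rm pol}$ on $\Theta_1$. The estimator of Section 3.4 with swap screening runs in polynomial time and attains $C\psi^{\rm pol}$ on $\Theta_2$.*

**Theorem 3.** *Let $r,p,q,k,s$ be the integer parts of $n^{\alpha_r},n^{\alpha_p},n^{\alpha_q},n^{\alpha_k},n^{\alpha_s}$, for fixed rational exponents satisfying*
$$
0\le\alpha_r\le\alpha_p\le\alpha_q,\qquad\alpha_r+\alpha_q<1,\qquad0<\alpha_k<1,\qquad\alpha_s>2\alpha_k .
$$
*Assume the conjecture (A3), and fix $\varepsilon>0$. No randomized polynomial-time estimator attains $n^{-\varepsilon}\psi^{\rm pol}$ on $\Theta_1\cap\Theta_2$ for all large $n$.*

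Under the assumptions of Theorem 1, the rate $d/n$ is therefore attainable exactly when $kL\lesssim\sqrt{nd}$. It is attainable in polynomial time when
$$
kL\lesssim\max\{d,\ \sqrt{nd}/(pq)^{1/4}\}. \tag{7}
$$
Under the assumptions of Theorem 3, condition (7) cannot be relaxed by a power of $n$.

### 5.2 Consequences for the two-step estimator

**Proposition 1.** *Suppose that $k\ge C$ and $k+pq\le cn$. There is a law in $\Theta_1\cap\Theta_2$ with $\mathcal M_1=\mathcal M_2=\{1,\dots,k\}$ for which the following holds with probability at least $3/4$. For every $\lambda_1\in[n^{-1/2},ck^{-1/2}]$ and $\lambda_2\ge0$, the minimizer of (2) on these $k$ covariates, with $Y'=Y$ and $S=\emptyset$, satisfies $\|\widehat B-B\|^2\ge k\lambda_1^2/1024$.*

**Proposition 2.** *Assume (A2). Suppose either that $kL\le d$, or that $L\le p+q$ and $k^2L\le cn$. The estimator of Section 3.4 with operator norm screening attains $Cd/n$ on the laws in $\Theta_2$ that satisfy (A4).*

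The laws used for our lower bounds all satisfy (A4). Hence, under (A4), for square images with $p\ge L$ and bounded rank, the operator norm screen reaches the limit (7) up to logarithms, once its selections are protected.

## 6 Assumptions for main theorems

**(A1)** Model (1) holds with independent centered Gaussian $X,E,\epsilon$ and $\operatorname{rank}B\le r$. For a fixed $M\ge2$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\operatorname{var}(Y)\le M$.

**(A2)** $kL+d\le c_0n$, where $c_0=c_0(M)$ is sufficiently small.

**(A3)** (Hypergraphic planted clique conjecture; Zhang and Xia, 2018; Luo and Zhang, 2020.) Fix any $\ell\ge2$ and $\delta\in(0,1/2)$. Consider the random $\ell$-uniform hypergraph on $N_0$ vertices with edge probability $1/2$. No randomized polynomial-time test distinguishes it, with both error probabilities tending to zero, from the same hypergraph with a uniformly placed clique of size $\lceil N_0^{1/2-\delta}\rceil$.

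**(A4)** With $C_l^M=\operatorname{cov}(X_l,Z)$, we have $C_l^M=0$ for $l\notin\mathcal M_2$, and $\|C_l\|_{op}\le M\|C_l^M\|_{op}$ for $l\in\mathcal M_2$.

Assumption (A4) holds for independent covariates and is needed only in Proposition 2.

Algorithms, including those in (A3), may use real arithmetic and sample Gaussian variables. We write convex programs as solved exactly. The upper bounds use only comparisons of objective values and inequalities with constant slack, so inverse-polynomial accuracy suffices.

Under (A1), $\Sigma_x=\operatorname{cov}(X)$ and the Schur complement $\Sigma_e=\operatorname{cov}(E)$ have eigenvalues in $[1/M,M]$. Since $\Gamma^\top\Sigma_x\Gamma\preceq MI$, we have $\|\Gamma A\|\le M\|A\|$. Put $\tau=\operatorname{tr}\Sigma_e\le Mm$.

## 7 Auxiliary lemmas

Call an event *likely* if it has probability at least $0.99$. Each upper bound uses fewer than 25 likely events. Markov's inequality turns a bound on an expectation into a likely bound, with a larger constant.

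**Lemma 1** (Standard Gaussian bounds).

(a) *A centered Gaussian $p\times q$ matrix $G$ with covariance at most $bI$ has $\mathbb E\|G\|_{op}\le\sqrt b(\sqrt p+\sqrt q)$.*

(b) *A centered Gaussian $g\in\mathbb R^j$ with covariance at most $bI$ satisfies $\big|\|g\|^2-\mathbb E\|g\|^2\big|\le2b(\sqrt{jt}+t)$ with probability at least $1-2e^{-t}$.*

(c) *For an $n\times j$ standard Gaussian matrix $G$, a standard Gaussian $g\in\mathbb R^j$ and bounded $T\subset\mathbb R^j$,*
$$
\mathbb E\sup_{u\in T}\big|\|Gu\|-\sqrt n\|u\|\big|\le C\,\mathbb E\sup_{u\in T}|\langle g,u\rangle| .
$$

(d) *If $j\le n$, the matrix in (c) has $\|G\|_{op}\le3\sqrt n$ with probability at least $1-e^{-n/2}$, and $\mathbb E\|G^\top G/n-I\|_{op}\le C\sqrt{j/n}$.*

Part (b) is from Laurent and Massart (2000). For the others see Vershynin (2018), where (c) is Theorem 9.1.1. Part (a) reduces to covariance $bI$ by adding an independent Gaussian matrix and applying Jensen's inequality.

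**Lemma 2.** *Assume (A1) and (A2). It is likely that, for all $y,y'\in\mathbb R^{s+m}$ and $A\in\mathcal A_{2r}$,*
$$
|y^\top(\widehat\Sigma-\Sigma)y'|\le C\eta|y|_H|y'|_H,\qquad|y^\top(\widehat\Sigma-\Sigma)\Sigma^{-1}(0,A)|\le C\eta|y|_H . \tag{8}
$$
*On this event, every $h$ with at most $2K$ nonzero entries satisfies*
$$
\|h\|^2/(2M)\le\|\mathbf Xh\|^2/n\le2M\|h\|^2 . \tag{9}
$$

*Proof.* Let $T$ be the union of the unit ball of $|\cdot|_H$ and $\{\Sigma^{-1}(0,A):A\in\mathcal A_{2r}\}$. Its Euclidean radius is at most $M$. For $g\sim N(0,\Sigma)$, both $g$ and $\Sigma^{-1}g$ have covariance at most $MI$. The Gaussian maximal inequality and Lemma 1(a) give $\mathbb E\sup_{y\in T}|\langle g,y\rangle|\lesssim\sqrt H$.

Apply Lemma 1(c) to $\Sigma^{1/2}(T+T)$. It is then likely that $|u^\top(\widehat\Sigma-\Sigma)u|\lesssim\eta$ for all $u\in T+T$. Since $T$ is symmetric, polarization gives (8). For (9), use $|(h,0)|_H\le3\|h\|$ and the smallness of $\eta$. ∎

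**Lemma 3.** *Assume (A1), (A2) and (8). Let $Y'=\mathbf X\beta'+\mathbf ZB+e$, where $\beta'$ is $k$-sparse, and let $|S|\le K$. Suppose that, for all $(h,A)$,*
$$
n^{-1}|\langle e,\mathbf Xh+\mathbf ZA\rangle|\le\tfrac12(\lambda_1\|h\|_1+\lambda_2\|A\|_*)+C\eta\|A\| . \tag{10}
$$
*Then every minimizer of (2) satisfies $|(\widehat\beta-\beta',\widehat B-B)|_H\lesssim\eta$.*

*Proof.* Write $y=(h,\Delta)$ for the error. Mirsky's inequality $\|B+\Delta\|_*\ge\sum_i|\sigma_i(B)-\sigma_i(\Delta)|$ gives
$$
\|B\|_*-\|\widehat B\|_*\le2\sqrt r\|\Delta\|-\|\Delta\|_* . \tag{11}
$$
Since $|S\cup\operatorname{supp}\beta'|\le2K$, we also have $\|\beta'_{S^c}\|_1-\|\widehat\beta_{S^c}\|_1\le2\sqrt{2K}\|h\|-\|h\|_1$. Comparing the minimum of (2) with its value at $(\beta',B)$ yields
$$
y^\top\widehat\Sigma y+\lambda_1\|h\|_1+\lambda_2\|\Delta\|_*\lesssim\eta\|y\| .
$$
The penalty terms imply $|y|_H\lesssim\|y\|$. By (8), $y^\top\widehat\Sigma y\ge\|y\|^2/(2M)$, and so $\|y\|\lesssim\eta$. ∎

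The next lemma bounds the error in terms of the unprotected exposure signal
$$
\rho(S)=\sup_{A\in\mathcal A_R}\|(\Gamma A)_{S^c}\|\le M .
$$

**Lemma 4.** *Assume (A2) and a law in $\Theta_2$. On an intersection of likely events, the following holds simultaneously for all $|S|\le K$. The error $\Delta=\widehat B-B$ of (2) with $Y'=Y-v$ satisfies*
$$
\frac{\|\Delta\|^2}{2M}+\frac{\lambda_2}4\|\Delta\|_*\le C\big(\sqrt{d/n}+\kappa\big)\|\Delta\|+\lambda_1\sum_{l\notin S}|\langle C_l,\Delta\rangle| \tag{12}
$$
*and*
$$
\|\Delta\|^2\lesssim d/n+\kappa^2+\kappa\rho(S)^2 . \tag{13}
$$

*Proof.* Put $\gamma=\beta+\Gamma B$. Then $\mathbb E(XY)=\Sigma_x\gamma$ and $\gamma^\top\Sigma_x\gamma\le M$. By Bernstein's inequality, it is likely that both $\widehat\xi$ and $\mathbf X^\top\mathbf X\gamma/n$ lie within $C\sqrt{L/n}$ of $\Sigma_x\gamma$ in supremum norm. Then $\mathbf X\gamma$ is feasible in (5), and it is likely that $\|v\|\le\|\mathbf X\gamma\|\lesssim\sqrt n$.

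We have
$$
Y-v=\mathbf X\beta'+\mathbf ZB+e,\qquad\beta'=-\Gamma B,\qquad e=\epsilon+\mathbf X\gamma-v .
$$
The vector $\beta'$ is $k$-sparse. It is likely that $\|e\|\lesssim\sqrt n$ and $\|\mathbf X^\top e\|_\infty/n\le\lambda_1/2$. The vector $e$ depends only on $\mathbf X$, $\epsilon$ and the first half of the sample, so it is independent of $\mathbf E$. By Lemma 1(a), it is likely that $\|\mathbf E^\top e\|_{op}/n\le\lambda_2/2$.

Since $\mathbf ZA=\mathbf X\Gamma A+\mathbf EA$ and $\|\Gamma A\|_1\le M\sqrt k\|A\|$, condition (10) holds. Lemma 3 gives $|(h,\Delta)|_H\lesssim\eta$, where $h=\widehat\beta-\beta'$.

Now compare the minimum of (2) with its value at a second point, $(\widehat\beta+\Gamma\Delta,B)$. With $u=h+\Gamma\Delta$, the two residual vectors are $e-\mathbf Xu-\mathbf E\Delta$ and $e-\mathbf Xu$. Hence
$$
\frac{\|\mathbf E\Delta\|^2}{2n}+\lambda_2(\|\widehat B\|_*-\|B\|_*)\le\frac{\langle\mathbf E\Delta,e-\mathbf Xu\rangle}n+\lambda_1\|(\Gamma\Delta)_{S^c}\|_1 . \tag{14}
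$$
Put $D=|(0,\Delta)|_H\lesssim\eta$. Then $|(-\Gamma\Delta,\Delta)|_H\lesssim D$ and $|(u,0)|_H\lesssim\eta$. By (8) and the independence of $X$ and $E$,
$$
\|\mathbf E\Delta\|^2/n\ge\|\Delta\|^2/M-C\eta^2D,\qquad|\langle\mathbf E\Delta,\mathbf Xu\rangle|/n\le C\eta^2D .
$$
Moreover, $\eta^2D=\eta^2\|\Delta\|+\eta\sqrt{(p+q)/n}\,\|\Delta\|_*$. For small $\eta$, the resulting multiple of $\|\Delta\|_*$ is at most $\lambda_2/4$. Substituting these bounds and (11) into (14) proves (12).

Split the ordered singular values of $\Delta$ into consecutive groups of size $R$. The Frobenius norms of the pieces sum to at most $\|\Delta\|+\|\Delta\|_*/\sqrt R$. The last term of (12) is therefore at most
$$
\lambda_1\sqrt k\,\rho(S)\big(\|\Delta\|+\|\Delta\|_*/\sqrt R\big).
$$
Since $\lambda_1M\sqrt{k/R}\le\lambda_2/4$, the nuclear norm term is absorbed, and (13) follows. ∎

**Lemma 5.** *Assume (A2) and a law in $\Theta_2$. On an intersection of likely events, exhaustive screening gives $\rho(S)^2\lesssim\eta^2$, and swap screening gives $\rho(S)^2\lesssim\sqrt m\,\kappa$.*

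*Proof. Exhaustive screening.* For $A\in\mathcal A_R$ we have $|(-\Gamma A,A)|_H\lesssim1$. Thus (8) and (9) give $\|P_V\mathbf EA\|\lesssim\sqrt H$ whenever $|V|\le2k$. Consequently (6) is at most $C\sqrt H$ at $\mathcal M_2$, and hence also at the selected set $S$.

Taking $U=\mathcal M_2$ gives $\|Q_S\mathbf X\Gamma A\|\lesssim\sqrt H$. This residual equals $\mathbf Xh$ for a $2k$-sparse $h$ that agrees with $\Gamma A$ outside $S$. Now (9) gives the claim.

*Swap screening.* The case $s\le K$ is trivial. Otherwise it is likely that $\|\mathbf Z\|^2\le100Mnm$, in which case the search ends with no available exchange gaining more than 1.

Condition on an $\mathbf X$ satisfying (9). Put $F=\mathbf X\Gamma$ and $\nu=K\sqrt m\,L$. For $|S|=K$ and $|S'|=K+1$, define two matrices with unit columns:

- $O_+(S)$ has columns proportional to $Q_Sx_l$, for $l\in\mathcal M_2\setminus S$.
- $O_-(S')$ has columns proportional to $Q_{S'\setminus\{l\}}x_l$, for $l\in S'\setminus\mathcal M_2$.

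Up to column scaling, their Gram matrices are, respectively, a Schur complement and a principal submatrix of the inverse of a Gram matrix covered by (9). Their singular values therefore lie in $[1/(2M),2M]$.

Let $O$ be one of these matrices, with $j$ columns. Then $O^\top\mathbf E$ is Gaussian in dimension $jm$, with covariance at most $4M^3I$ and expected squared norm $j\tau$. The cross term $\langle O^\top F,O^\top\mathbf E\rangle$ is Gaussian with variance at most $4M^3\|O^\top F\|^2$. There are at most $2s^{K+1}$ such matrices. By Lemma 1(b) with $t=CKL$, it is likely that all of them satisfy
$$
\Big|\|O^\top\mathbf Z\|^2-j\tau-\|O^\top F\|^2\Big|\le\tfrac12\|O^\top F\|^2+C'\nu , \tag{15}
$$
where $C'$ depends only on $M$.

Let $S$ be the final set, and put $w=n\sum_{l\notin S}\|C_l\|^2$. Suppose that $w>16M^3C'\nu$. The columns of $Q_SF$ lie in the span of $O_+(S)$, and $\|Q_SF\|^2\ge w/(2M)$ by (9). Hence $\|O_+(S)^\top F\|^2\ge w/(8M^3)$.

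The squared row norms of $O_+(S)^\top\mathbf Z$ are the gains in $\|P_S\mathbf Z\|^2$ from single additions. There are at most $k$ rows. By (15), some addition gains at least
$$
\tau+\{w/(16M^3)-C'\nu\}/k .
$$
Call the enlarged set $S'$. The columns of $O_-(S')$ are orthogonal to every $x_l$ with $l\in S'\cap\mathcal M_2$. Thus $\|O_-(S')^\top F\|^2\le8M^3w$.

The squared row norms of $O_-(S')^\top\mathbf Z$ are the losses from single deletions. There are at least $K-k\ge384M^6k$ rows. By (15), some deletion loses at most
$$
\tau+\frac{12M^3w+C'\nu}{K-k}\le\tau+\{w/(32M^3)+C'\nu\}/k .
$$
The terms $\tau$ cancel in the exchange. Its net gain is at most 1, so $w\le32M^3(2C'\nu+k)$. In every case $w\lesssim\nu$, and $\rho(S)^2\le w/n\lesssim\sqrt m\,\kappa$. ∎

**Lemma 6.** *Let $|S|\le k$, let $A$ have rank one, and suppose that $t^2|S|(1+\|A\|^2)\le1/16$. Let $Z,Y,\Xi$ have independent standard Gaussian entries, and set*
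$$
X=t(\langle Z,A\rangle+Y)\mathbf 1_S+\Xi .
$$
*The law $P_{S,A,t}$ of $(X,Z,Y)$ belongs to $\Theta_1\cap\Theta_2$, satisfies (A4), and has*
$$
B=-\frac{t^2|S|}{1+t^2|S|}\,A .
$$

*Proof.* The linear map $(\Xi,Z,Y)\mapsto(X,Z,Y)$ is within $1/4$ of the identity in operator norm. The joint covariance therefore has eigenvalues in $[9/16,25/16]$. Completing the square in the conditional density gives
$$
\mathbb E(Y\mid X,Z)=\frac{t\,\mathbf 1_S^\top X-t^2|S|\langle Z,A\rangle}{1+t^2|S|}.
$$
Also $C_l^M=tA\,\mathbf 1\{l\in S\}$ and $\Sigma_x=I+t^2(1+\|A\|^2)\mathbf 1_S\mathbf 1_S^\top$. Hence $C_l=C_l^M/\{1+t^2|S|(1+\|A\|^2)\}$. Joint Gaussianity makes the regression errors independent as required. ∎

We write $P_0$ for the case $S=\emptyset$, in which $B=0$. The last lemma is a rejection kernel of the type used by Ma and Wu (2015) and Brennan et al. (2018).

**Lemma 7.** *For $0<\mu\le1/2$, a randomized map sends the bit 1 to $N(\mu,1)$, and sends a fair bit to a law within total variation distance $e^{-1/(8\mu^2)}$ of $N(0,1)$. It uses rejection sampling with acceptance probability at least $1/2$.*

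*Proof.* Let $\phi_\mu$ be the $N(\mu,1)$ density, and put $\zeta=\int(\phi_\mu-2\phi_0)_+$. The integrand vanishes below $\mu^{-1}\log2+\mu/2$, so $\zeta\le e^{-1/(8\mu^2)}$.

Send the bit 0 to the density $f=(2\phi_0-\phi_\mu)_+/(1+\zeta)$. It is within $2\zeta$ of $2\phi_0-\phi_\mu$ in $L^1$, so $(f+\phi_\mu)/2$ is within $\zeta$ of $\phi_0$. To sample $f$, propose from $\phi_0$ and accept with probability $\{1-\phi_\mu/(2\phi_0)\}_+$. ∎

## 8 Proof of theorems

### Proof of Theorem 1

*Upper bound on $\Theta_2$.* Use exhaustive screening, and combine (13) with Lemma 5.

*Upper bound on $\Theta_1$.* Conditioning on $\epsilon$ shows that $\|\mathbf X^\top\epsilon\|_\infty\lesssim\sqrt{nL}$ and $\|\mathbf Z^\top\epsilon\|_{op}\lesssim\sqrt{n(p+q)}$ are likely. By Lemma 3, the pilot error $y=(h,\widetilde B-B)$ satisfies
$$
|y|_H\lesssim\eta . \tag{16}
$$
The matrix (3) equals $B+N$, where $N=W^\top\epsilon/n-\mathcal R_W(y)$. The error $\Delta=\widehat B-B$ has rank at most $2r$ and satisfies $\|\Delta-N\|^2\le\|N\|^2$. Therefore
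$$
\|\Delta\|\le2\|W^\top\epsilon\|_{(2r)}/n+2\|\mathcal R_W(y)\|_{(2r)} . \tag{17}
$$
Since $W$ is independent of $\epsilon$, it is likely that $\|\Delta\|\lesssim J(W)$.

To bound the infimum of $J$, define $W_0$ by $W_0A=(\mathbf X,\mathbf Z)\Sigma^{-1}(0,A)$. For every $y'$,
$$
\langle A,\mathcal R_{W_0}(y')\rangle=y'^\top(\widehat\Sigma-\Sigma)\Sigma^{-1}(0,A).
$$
By (8), the second term of $J(W_0)$ is at most $C\eta^2$. The rows of $W_0$ are independent Gaussians with covariance at most $MI$. By Lemma 1(a), the first term has expectation at most $C\sqrt{d/n}$. Hence $\|\Delta\|^2\lesssim d/n+\eta^4\lesssim\psi^*$.

*Lower bound of order $d/n$.* Take $\Sigma=I$, $\beta=0$ and $\operatorname{var}(\epsilon)=1$. Give the $rq\ge d/2$ entries in the first $r$ rows of $B$ independent $N(0,1/n)$ priors, and set the other entries to zero. With prior probability at least $1-c_0$ we have $\|B\|\le1$, so the law lies in $\Theta_1\cap\Theta_2$.

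By Lemma 1(d), the posterior covariance is at least $I/(10n)$, except with probability $e^{-n/2}$. By Anderson's inequality, every estimator then satisfies
$$
P(\|\widehat B-B\|^2\le c\,rq/n)\le P(\chi^2_{rq}\le10c\,rq)+e^{-n/2}
$$
under the prior. For small $c$, the right side is below $\frac34(1-c_0)$. So $c\,rq/n$ is not attained.

*Lower bound of order $\kappa^2$.* This step follows the scalar argument of Ren et al. (2015) and Cai and Guo (2017). Let $A$ be the indicator of one pixel. Set
$$
\theta=\log\{1+s/(8k^2)\},\qquad t^2=\theta/(4n).
$$
Then $c(\delta)L\le\theta\le L$, and Lemma 6 applies to every set $S$ of size $k$.

Let $\overline P$ be the uniform mixture of $P_{S,A,t}^{\otimes n}$ over these sets. Let $I$ be the size of the intersection of two independent such sets. Given $(\mathbf Z,Y)$, the alternative shifts each column in $S$ by $t(\mathbf ZA+Y)$. Hence
$$
1+\chi^2(\overline P,P_0^{\otimes n})=\mathbb E\exp\{t^2I\|\mathbf ZA+Y\|^2\}=\mathbb E(1-4t^2I)^{-n/2}\le\mathbb Ee^{\theta I}.
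$$
The hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963). Thus $\mathbb Ee^{\theta I}\le\exp\{k^2(e^\theta-1)/s\}=e^{1/8}$, and the total variation distance is below $1/5$.

Every alternative has $\|B\|\ge k\theta/(8n)$, whereas $B=0$ under $P_0$. An estimator attaining $c(\delta)\kappa^2$, for small enough $c(\delta)$, would give a test with both errors at most $1/4$. That would require total variation distance at least $1/2$. ∎

### Proof of Theorem 2

On $\Theta_2$, Lemma 5 and $\rho(S)\le M$ give $\rho(S)^2\lesssim\min\{1,\sqrt m\,\kappa\}$. The result follows from (13).

On $\Theta_1$, the pilot has squared error $O(d/n+\kappa)$ by (16). This suffices if $kL\le d$ or $\sqrt m\,\kappa>c_1$. In the remaining case, $\sqrt m\le d<kL$, and so
$$
m\le kL\sqrt m\le c_1n,\qquad H\lesssim kL . \tag{18}
$$

*Feasibility of (4).* By Lemma 1(d), it is likely that $\|\mathbf E\|_{op}\lesssim\sqrt n$ and
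$$
\|\mathbf Z^\top\mathbf E/n-\Sigma_e\|_{op}\le C\sqrt{m/n}\le1/(2M).
$$
Put $W_0=n\mathbf E(\mathbf Z^\top\mathbf E)^{-1}$. Then $W_0^\top\mathbf Z=nI_m$ and $W_0W_0^\top\preceq4M^2\mathbf E\mathbf E^\top$.

Condition on an $\mathbf X$ satisfying (9), and apply Lemma 1(b) to all vectors $\mathbf E^\top(x_l\pm x_{l'})$ with $t=CL$. By polarization, it is likely that
$$
\max_{l,l'}|x_l^\top\mathbf E\mathbf E^\top x_{l'}-\tau x_l^\top x_{l'}|\lesssim n\sqrt m\,L .
$$
Thus $W_0$ satisfies (4) with $\Lambda=4M^2\mathbf X^\top(\mathbf E\mathbf E^\top-\tau I)\mathbf X/n$.

*Error of a feasible point.* The chosen $W$ is independent of $\epsilon$ and has $\|W\|_{op}\le a\sqrt n$. By Lemma 1(a), it is likely that the first term of (17) is $O(\sqrt{d/n})$.

The equality constraint gives $\mathcal R_W(y)=W^\top\mathbf Xh/n$. By (8), (16) and (18), we have $\|\mathbf Xh\|^2\lesssim kL$ and $\|h\|_1^2\lesssim k^2L/n$. Therefore
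$$
\|\mathcal R_W(y)\|^2\le\frac{am\|\mathbf Xh\|^2}{n^2}+\frac{a\sqrt m\,L\|h\|_1^2}n\lesssim\frac{mkL+\sqrt m\,k^2L^2}{n^2}\lesssim\sqrt m\,\kappa^2,
$$
where the last step uses (18). Substitution into (17) completes the proof. ∎

### Proof of Theorem 3

Suppose that such an estimator exists. By the lower bound of order $d/n$, the second term of $\psi^{\rm pol}$ must exceed $cn^\varepsilon d/n$ for large $n$. This forces $\alpha_k>1/2$, since otherwise $\sqrt m\,\kappa^2\le L^2d/n$. Put
$$
\omega=\min\{\alpha_p+\alpha_q,\,2-2\alpha_k\}<1,\qquad\alpha=2\alpha_k-2+\omega/2 .
$$
The second term of $\psi^{\rm pol}$ is $n^{\alpha+o(1)}$. Hence the estimator attains $\delta_n=n^{\alpha-\varepsilon/2}$ for large $n$. We use it to contradict (A3).

*Step 1: unfolding the hypergraph.* Write $\omega=\omega_1+\omega_2$ with $0\le\omega_1\le\alpha_p$ and $0\le\omega_2\le\alpha_q$. Fix an integer $j>\max\{2,18/\varepsilon\}$, and set
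$$
j_0=\lfloor2\alpha_kj\rfloor,\qquad j_1=\lfloor\omega_1j\rfloor,\qquad j_2=\lfloor\omega_2j\rfloor,\qquad\ell=j_0+j_1+j_2 .
$$
Take an instance of (A3) with this $\ell$ and $\delta=1/j$. Form $\ell$ disjoint vertex blocks of size $N=\lfloor N_0/\ell\rfloor$, and put $n=N^j$.

Group the blocks into sets of $j_0$, $j_1$ and $j_2$ blocks. The indicators of the hyperedges with one vertex in each block form an $N^{j_0}\times N^{j_1}\times N^{j_2}$ array. Its sides are at most $s$, $p$ and $q$, and $m'=N^{j_1+j_2}<n$.

Under the null, all entries are independent fair bits. Under the alternative, condition on the clique. The entries then equal 1 on a box $S\times U_1\times U_2$ and are independent fair bits elsewhere. With probability tending to one, each block contains of order $N^{1/2-1/j}$ clique vertices. On that event, the rank-one matrix $A=\mathbf 1_{U_1}\mathbf 1_{U_2}^\top$ and the set $S$ satisfy
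$$
n^{\alpha_k-3/j}\lesssim|S|\le k,\qquad n^{\omega/2-2/j}\lesssim\|A\|^2\lesssim n^{\omega/2}. \tag{19}
$$
Constants in this proof may depend on $j$.

*Step 2: independent Gaussian copies.* Apply Lemma 7 to every entry with $\mu=1/\log n$, stopping each rejection sampler after $n$ trials. The array has polynomial size, so the accumulated total variation error tends to zero. We may therefore treat it as standard Gaussian noise, plus $\mu$ on the box under the alternative.

Let $T=\lceil\log^2n\rceil$. Append $2T-1$ independent noise arrays, and mix the $2T$ arrays by an orthogonal matrix with constant first column. This is Gaussian cloning (Brennan et al., 2018). It produces $2T$ independent arrays with signal $\mu'=\mu/\sqrt{2T}$ on the same box.

*Step 3: regression samples.* View each array as an $N^{j_0}\times m'$ matrix. For a pixel $z$ and $i\le T$, let $G$ consist of copy $2i-1$ together with column $z$ of copy $2i$. Its entries are independent with unit variance. Its mean is zero under the null. Under the alternative, if $z\in U_1\times U_2$, its mean is $\mu'\mathbf 1_S(\operatorname{vec}(A)^\top,1)$.

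Draw a fresh $n\times(m'+1)$ standard Gaussian matrix $(\mathbf Z,Y)$, and put $F=(\mathbf Z,Y)/(3\sqrt n)$. Except with probability $e^{-n/2}$, we have $\|F\|_{op}\le1$. With fresh standard Gaussian noise $\Xi$, set
$$
\mathbf X=FG^\top+(I-FF^\top)^{1/2}\,\Xi .
$$
Given $(\mathbf Z,Y)$, the columns of $\mathbf X$ are independent Gaussians with covariance $I_n$. They are centered under the null. In the planted case with $z\in U_1\times U_2$, column $l$ has mean $t(\mathbf ZA+Y)\mathbf 1\{l\in S\}$, where $t=\mu'/(3\sqrt n)$.

Pad the covariates and the image to their full sizes with independent standard Gaussians. Up to total variation error $e^{-n/2}$, the result is a sample of size $n$ from $P_0$ under the null, and from $P_{S,A,t}$ in the planted case.

By (19) and $\alpha_k+\omega/2\le1$, we have $t^2|S|(1+\|A\|^2)\to0$. Lemma 6 applies and gives, for large $n$,
$$
\|B\|^2\ge t^4|S|^2\|A\|^2/4\ge n^{\alpha-9/j}>4\delta_n .
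$$

*Step 4: the test.* Run the estimator on all $m'T$ samples. Declare a clique if, for some pixel $z$, at least half of its $T$ runs give $\|\widehat B\|^2>\delta_n$.

The errors from Step 3 sum to $o(1)$, and the runs for a fixed pixel are independent. Under the null, each run exceeds the threshold with probability at most $1/4$. By Hoeffding's inequality, the type I error is at most $m'e^{-T/8}+o(1)\to0$.

Under the alternative, fix $z\in U_1\times U_2$. Each of its runs exceeds the threshold with probability at least $3/4$, so the type II error is at most $e^{-T/8}+o(1)$. The test takes time polynomial in $N_0$, contradicting (A3). ∎

### Proof of Proposition 1

Let $X,E,\epsilon$ be standard Gaussian, and let $A$ be the indicator of one pixel. Take $B=A/2$. For $l\le k$, take $C_l=A/(4\sqrt k)$ and $\beta_l=-1/(2\sqrt k)$, and set the other coefficients to zero. This law satisfies (A1) with $M=2$.

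Restrict $\mathbf X$ to its first $k$ columns, and put $\zeta=\sqrt{(k+m)/n}$. It is likely that
$$
\|\widehat\Sigma-\Sigma\|_{op}\lesssim\zeta,\qquad\|\mathbf X^\top\epsilon\|\lesssim\sqrt{nk},\qquad|\langle\mathbf EA,\epsilon\rangle|\lesssim\sqrt n .
$$
Write $b=\sqrt k\lambda_1\in[\sqrt{k/n},c]$. Let $(h,\Delta)$ be the estimation error, and let $\widehat e=\epsilon-\mathbf Xh-\mathbf Z\Delta$. Suppose that $\|\Delta\|\le b/32$.

The optimality conditions for $\beta$ give $\|\mathbf X^\top\widehat e\|/n\le b$, so $\|h\|\le Cb\le1/4$. At most $4k\|h\|^2\le k/4$ of the $\widehat\beta_l$ are therefore nonnegative. The same conditions then give $\sum_lx_l^\top\widehat e/n\le-k\lambda_1/2$.

The conditions for $B$ give $\mathbf Z^\top\widehat e/n=\lambda_2G$, where $G$ is a subgradient of the nuclear norm at $\widehat B$. Let $A'$ be the outer product of the leading singular vectors of $\widehat B$. Then $\langle G,A'\rangle=1$ and $\langle A,A'\rangle\ge1-4\|\Delta\|$. Hence $\|A-A'\|_*^2\le16\|\Delta\|\le1$, and $\langle G,A\rangle\ge0$.

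Since $\mathbf EA=\mathbf ZA-\sum_lx_l/(4\sqrt k)$, we obtain $\langle\mathbf EA,\widehat e\rangle/n\ge b/8$. On the other hand, the likely bounds give
$$
\langle\mathbf EA,\widehat e\rangle/n\le C/\sqrt n+\|\Delta\|+C\zeta(\|h\|+\|\Delta\|)\le b\,(C/\sqrt k+1/32+C\zeta)<b/8 .
$$
This contradiction shows that $\|\Delta\|>b/32$. ∎

### Proof of Proposition 2

If $kL\le d$, use (13) with $\rho(S)\le M$.

In the other case, repeat the proof of Lemma 2 with $T$ consisting of the signed coordinate vectors of $\mathbb R^s$ and the points $(0,A)$ for $A\in\mathcal A_1$. Since $L\le p+q$, it is likely that
$$
\max_l\|n^{-1}\mathbf Z^\top x_l-C_l^M\|_{op}\le\zeta:=C\sqrt{(p+q)/n}.
$$
If some $l\in\mathcal M_2$ is not selected, then a covariate outside $\mathcal M_2$ is selected. By (A4), this implies $\|C_l\|_{op}\le2M\zeta$.

The last term of (12) is thus at most $2Mk\lambda_1\zeta\|\Delta\|_*$. Because $k^2L\le cn$, this is at most $\lambda_2\|\Delta\|_*/4$. Hence $\|\Delta\|^2\lesssim d/n+\kappa^2$. Finally, $\kappa^2\le cL/n\le d/n$. ∎
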